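# Technical Report

Claude

*Autonomous unpublished manuscript*

# A Short Derivation of the Large-Population Steady State of the $(\mu/\mu_I,\lambda)$-ES on the Sphere Function

**Abstract.** Omeradzic and Beyer found a closed formula for the steady-state mutation strength of cumulative step-size adaptation (CSA) with large populations on the sphere. A short, self-contained proof is given, for the same mean-value model and all cumulation and damping parameters. Selection is treated as conditioning a Gaussian vector on a ball. One exact identity then shows that the mean step is a restoring force, and the three one-generation formulas needed by the model follow with proved error terms. The steady state is obtained by expanding two inner products. The same identity also covers mutative self-adaptation.

## 1 Introduction

Evolution Strategies (ES) are often run with large populations on noisy or multimodal problems. Their speed then depends on the level at which the mutation strength $\sigma$ is held. Two established control rules are cumulative step-size adaptation (CSA, see [HO01, Arn02]) and mutative self-adaptation ($\sigma$SA, see [Bey01]). Omeradzic and Beyer [OB24a] determined this level on the sphere. Their main result is the CSA formula stated as Theorem 1 below. It is applied in [OB24b], which refers to [OB24a] for the derivation.

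That derivation imports a progress rate and two mutation moments from the monographs [Bey01, (6.54)] and [Arn02, (5.2), (5.7)]. It reduces them to large-population form and follows the cumulation path in a frame that turns with the search point. Here, all three quantities are obtained from the mean of a Gaussian vector conditioned on a ball. This removes the imported formulas and the theory of noisy order statistics behind them. Since the mean is obtained as a vector, the turning frame is not needed either.

The scheme of balancing the path length, its radial part and $\sigma$ is due to Arnold [Arn02], see also [BH16]. The Gaussian identity (4) is a form of a classical recurrence for the noncentral chi-square distribution [Boc75, Coh88] and is proved below. Conditioning on an order statistic [DN03] and the Fourier proof of a local limit theorem [Fel71] are textbook devices.

The ES minimizes $\|\mathbf y\|^2$ over $\mathbb R^N$. In one generation it samples $\lambda$ offspring $\mathbf y+\sigma\mathbf z_l$ with independent standard normal vectors $\mathbf z_l$, and selects the $\mu$ offspring closest to the origin. The new search point is $\mathbf y'=\mathbf y+\sigma\langle\mathbf z\rangle$, where $\langle\cdot\rangle$ is the average over the selected offspring. Primes mark the next generation, and expectations are conditional on the current state.

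In Sec. 2, one generation of the actual algorithm is analyzed. In Sec. 3, the mean-value model of the CSA is stated and solved, which completes the proof of the main result. Sec. 4 treats $\sigma$SA, and Sec. 5 concludes.

## 2 Sphere Progress Rate and Step Moments for Large Populations

Let $R=\|\mathbf y\|$, $\sigma^*=\sigma N/R$ and $\varphi^*=N(1-\mathrm E[R']/R)$. Let $\vartheta=\mu/\lambda\in(0,1)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set

$$
c_\vartheta=\frac{\phi(\Phi^{-1}(\vartheta))}{\vartheta},\qquad
k=c_\vartheta\sqrt{\frac2N},\qquad
\sigma^*_{\varphi_0}=\sqrt{2\mu Nk},\qquad
\gamma=\frac{\sigma^*}{\sigma^*_{\varphi_0}}. \tag{1}
$$

The rescaled position $\mathbf m=\mathbf y/\sigma$ then satisfies

$$
\mu\|\mathbf m\|^2=\frac{N}{2k\gamma^2}. \tag{2}
$$

Limits are taken as $N\to\infty$ and $\mu/\sqrt N\to\infty$, with $\vartheta$ fixed and $\gamma$ in a compact subset of $(0,\infty)$. This includes the regime $\mu\gg N$. By (2), $\mu\|\mathbf m\|^2$ is of order $N^{3/2}$, and $\|\mathbf m\|^2=o(N)$.

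**A Gaussian vector in a ball.** Offspring are ranked by $F=\|\mathbf m+\mathbf z\|^2$, whose Laplace transform is

$$
\Lambda(t)=\mathrm E[e^{-tF}]=(1+2t)^{-N/2}\exp\Big(-\frac{t\|\mathbf m\|^2}{1+2t}\Big). \tag{3}
$$

Let $Q$ be an independent $\chi^2_2$ variate and $p_{\mathbf m}$ the density of $F+Q$. This density has transform $\Lambda(t)/(1+2t)$. Gaussian integration by parts gives

$$
\int_0^\infty e^{-tr}\,\mathrm E[\mathbf z\,1_{F<r}]\,dr
=\frac{\mathrm E[\mathbf z\,e^{-tF}]}{t}
=\frac{\nabla_{\mathbf m}\Lambda(t)}{t}
=-\frac{2\Lambda(t)}{1+2t}\,\mathbf m .
$$

By uniqueness of Laplace transforms and continuity in $r$,

$$
\mathrm E[\mathbf z\,1_{F<r}]=-2p_{\mathbf m}(r)\,\mathbf m . \tag{4}
$$

The central limit theorem and $\|\mathbf m\|^2=o(N)$ show that

$$
X=\frac{F-N-\|\mathbf m\|^2}{\sqrt{2N}}=\frac{\|\mathbf z\|^2-N+2\,\mathbf m\cdot\mathbf z}{\sqrt{2N}}
$$

is asymptotically standard normal, and so is $X+Q/\sqrt{2N}$. By (3), the characteristic function of the latter has modulus at most $(1+2t^2/N)^{-N/4}\le(1+t^2/2)^{-1}$ for $N\ge4$. Fourier inversion and dominated convergence therefore give

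$$
\sqrt{2N}\,p_{\mathbf m}\big(N+\|\mathbf m\|^2+x\sqrt{2N}\big)\to\phi(x)\ \text{ uniformly in }x,
\qquad \sqrt{2N}\,p_{\mathbf m}\le1. \tag{5}
$$

The upper bound holds for every $\mathbf m$.

**Mean step.** Let $T$ be the $(\mu+1)$-th smallest of $F_1,\dots,F_\lambda$, and let $B$ be the distribution function of $F$ evaluated at $T$. Given $T$ and the set of selected indices, the only constraint on each selected mutation is $F_l<T$. Hence these mutations are conditionally independent and identically distributed. By (4), their conditional mean is

$$
-K\mathbf m,\qquad K=2p_{\mathbf m}(T)/B .
$$

As a uniform order statistic, $B$ has the $\mathrm{Beta}(\mu+1,\lambda-\mu)$ distribution. Thus $B\to\vartheta$ in probability, and $\mathrm E[B^{-2}]=\frac{\lambda(\lambda-1)}{\mu(\mu-1)}=O(1)$. Since $X$ is asymptotically standard normal, $(T-N-\|\mathbf m\|^2)/\sqrt{2N}\to\Phi^{-1}(\vartheta)$ in probability.

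Now (5) gives $K/k\to1$ in probability and $\mathrm E[K^2]=O(k^2)$. The second fact makes $K/k$ uniformly integrable, so

$$
\mathrm E[\langle\mathbf z\rangle]=-\mathrm E[K]\,\mathbf m=-(1+o(1))\,k\,\mathbf m . \tag{6}
$$

**Second moments.** Let $\mathbf z_{\rm sel}$ be a randomly chosen selected mutation. By exchangeability, every function $G\ge0$ satisfies

$$
\mathrm E[G(\mathbf z_{\rm sel})]=\vartheta^{-1}\mathrm E[G(\mathbf z_1)1_{F_1<T}]\le\vartheta^{-1}\mathrm E[G(\mathbf z)]. \tag{7}
$$

In particular, $\mathrm E\big|\|\mathbf z_{\rm sel}\|^2-N\big|\le\sqrt{2N}/\vartheta$. Conditional independence then yields

$$
\mu\,\mathrm E\|\langle\mathbf z\rangle\|^2=\mathrm E\|\mathbf z_{\rm sel}\|^2+(\mu-1)\|\mathbf m\|^2\,\mathrm E[K^2]=N+O(\sqrt N). \tag{8}
$$

The same expansion applies to the single coordinate $z_A=-\mathbf z\cdot\mathbf m/\|\mathbf m\|$. Its first term is at most $1/\vartheta$ by (7), so $\mu\,\mathrm E[\langle z_A\rangle^2]=O(\sqrt N)$.

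**Progress rate.** Let $\mathbf z^\perp$ be the part of $\mathbf z$ orthogonal to $\mathbf m$. Put $\alpha=\langle z_A\rangle/\|\mathbf m\|$ and $L=\|\langle\mathbf z^\perp\rangle\|^2/\|\mathbf m\|^2$. Then

$$
R'/R=\sqrt{(1-\alpha)^2+L}=1-\alpha+L/2+O(\alpha^2+L^2).
$$

The implied constant is absolute, by Taylor's theorem near $(\alpha,L)=(0,0)$ and by linear growth elsewhere. The moments above and (2) give

$$
\mathrm E[\alpha]=(1+o(1))k,\qquad \mathrm E[\alpha^2]=O(1/N),\qquad \mathrm E[L]=2k\gamma^2+O(1/N).
$$

Changing the sign of any $\mathbf z_l^\perp$ preserves both the sampling distribution and the ranking. Averaging over these signs gives

$$
\mathrm E\|\mu\langle\mathbf z^\perp\rangle\|^4\le3\,\mathrm E\Big(\sum_{l=1}^\lambda\|\mathbf z_l\|^2\Big)^2\le3\lambda^2\,\mathrm E\|\mathbf z\|^4=O(\mu^2N^2).
$$

Hence $\mathrm E[L^2]=O(1/N)$, and

$$
\varphi^*=Nk\,\big(1-\gamma^2+o(1)\big). \tag{9}
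$$

To leading order, progress therefore vanishes at $\sigma^*=\sigma^*_{\varphi_0}$, the *second zero* of [OB24a]. The leading terms of (6), (8) and (9) are the three inputs [OB24a, (47a)–(47c)].

## 3 Cumulative Step-Size Adaptation

The model is stated in Sec. 3.1 and solved in Sec. 3.2. Standard parameter choices are evaluated in Sec. 3.3.

### 3.1 Introduction

Let $0<c_\sigma\le1$ be the cumulation constant and $D>0$ the damping. Abbreviate

$$
q=1-c_\sigma,\qquad \beta=\sqrt{1-q^2},\qquad \mathbf u=\sqrt\mu\,\mathbf m,\qquad \mathbf w=\sqrt\mu\,\langle\mathbf z\rangle .
$$

In these units, the search point moves from $\mathbf u$ to $\mathbf u+\mathbf w$. With $E_\chi=\mathrm E\|\mathbf z\|$, the CSA updates its path $\mathbf s$ and its mutation strength by

$$
\mathbf s'=q\mathbf s+\beta\mathbf w,\qquad
\sigma'=\sigma\exp\Big[\frac1D\Big(\frac{\|\mathbf s'\|}{E_\chi}-1\Big)\Big].
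$$

The formula of [OB24a] concerns a deterministic mean-value model of these updates, called Iteration 2B there. The model evaluates expectations by the leading terms found in Sec. 2,

$$
\mathrm E[\mathbf w]=-k\mathbf u,\qquad \mathrm E\|\mathbf w\|^2=N,\qquad \varphi^*=Nk(1-\gamma^2), \tag{10}
$$

and its *steady state* is defined by

$$
\mathrm E\|\mathbf s'\|^2=\|\mathbf s\|^2,\qquad
\mathrm E[\mathbf s'\cdot(\mathbf u+\mathbf w)]=\mathbf s\cdot\mathbf u,\qquad
\frac{\|\mathbf s\|^2-N}{2DN}=-\frac{\varphi^*}{N}. \tag{11}
$$

These are three equations for the real unknowns $S=\|\mathbf s\|^2$, $P=\mathbf s\cdot\mathbf u$ and $\gamma>0$. They are the fixed-point conditions of [OB24a, (21), (28), (44)]:

- The first keeps the squared path length constant.
- The second, divided by $-\|\mathbf u\|$, keeps the radial component $s_A=-\mathbf s\cdot\mathbf y/R$ constant, with the factor $R/R'$ in its update set to one.
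- The third lets $\sigma$ and $R$ shrink at the same relative rate, with the $\sigma$-rule linearized in $\|\mathbf s\|^2$ about $E_\chi^2\approx N$.

These conventions define the model of [OB24a], and no approximation is added to them below.

### 3.2 Steady-State Analysis

By (2), $k\|\mathbf u\|^2=N/(2\gamma^2)$. Expanding the two inner products in (11) by means of (10) gives

$$
S=q^2S-2q\beta kP+\beta^2N,\qquad
P=q(1-k)P+\beta N\Big(1-\frac1{2\gamma^2}\Big).
$$

Since $1-q^2=\beta^2>0$ and $1-q(1-k)=c_\sigma+qk>0$, these equations determine $P$ and $S$ uniquely for each $\gamma$, and

$$
N-S=\frac{2qk}{\beta}P=\frac{2qkN}{c_\sigma+qk}\Big(1-\frac1{2\gamma^2}\Big).
$$

The third condition reads $N-S=2DNk(1-\gamma^2)$. It is therefore equivalent to

$$
1-\gamma^2=b\Big(1-\frac1{2\gamma^2}\Big),\qquad b=\frac{q}{D(c_\sigma+qk)}. \tag{12}
$$

With $v=2\gamma^2-1$, this is $1-v^2=2bv$. The only root with $v>-1$ is $v=\sqrt{1+b^2}-b$. This proves the main result.

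**Theorem 1** ([OB24a, Sec. 3.4]). *For all $N\ge1$, $1\le\mu<\lambda$, $0<c_\sigma\le1$ and $D>0$, the model (10)–(11) has exactly one steady state with positive mutation strength. It satisfies*

$$
\sigma^*_{\rm ss}=\gamma\,(8N)^{1/4}(c_\vartheta\mu)^{1/2},\qquad
\gamma=\sqrt{\tfrac12\big(\sqrt{1+b^2}-b+1\big)},
$$

*where*

$$
b=\frac{1-c_\sigma}{D\big(c_\sigma+(1-c_\sigma)c_\vartheta\sqrt{2/N}\big)} .
$$

### 3.3 Scaling Properties

As $b$ grows from $0$ to $\infty$, $\gamma$ decreases from $1$ towards $1/\sqrt2$. Equation (12) gives $1-\gamma^2\le b/2$ and, for $c_\sigma<1$,

$$
\frac{2\gamma^2-1}{2\gamma^2(1-\gamma^2)}=\frac1b=\frac{c_\sigma D}{1-c_\sigma}+\sqrt2\,c_\vartheta\frac{D}{\sqrt N}.
$$

The two summands both have finite positive limits as $N\to\infty$ exactly when $D/\sqrt N\to c_1$ and $c_\sigma D\to c_2$ for some $c_1,c_2>0$. In that case, $b\to1/(c_2+\sqrt2c_1c_\vartheta)$. The three variants compared in [OB24a] behave as follows.

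- For $c_\sigma=1/\sqrt N$ and $D=\sqrt N$, one has $b\to1/(1+\sqrt2c_\vartheta)$. The limit of $\gamma$ is about $0.90$ for $\vartheta=1/2$ and $0.92$ for $\vartheta=1/4$.
- For $c_\sigma=1/N$ and $D=N$, one has $b=O(N^{-1/2})$, so $\gamma\to1$.
- The default of [Han23] has $c_\sigma=(\mu+2)/(N+\mu+5)$ and $c_\sigma D\ge1$. Thus $b\le1-c_\sigma$, and $\gamma\to1$ as $\mu/N\to\infty$.

## 4 Mutative Self-Adaptation

This section is not needed for Theorem 1. It shows that (4) also yields the companion result of [OB24a] on $\sigma$SA.

Each offspring now uses its own mutation strength $\rho\sigma$, where $\rho=e^{\tau\eta}$ or $\rho=1+\tau\eta$ with an independent standard normal variate $\eta$. The updates are $\mathbf y'=\mathbf y+\sigma\langle\rho\mathbf z\rangle$ and $\sigma'=\sigma\langle\rho\rangle$. With $\psi=\mathrm E[\langle\rho\rangle]-1$, the mean-value steady state is defined by $\varphi^*=-N\psi$ [Bey01]. Fix $h=N\tau^2\in(0,1)$, put $\omega=\sqrt{1+2h}$, and take limits as in Sec. 2.

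For both sampling rules, $(\rho-1)/\tau\to\eta$ pointwise and in $L^4$. With $F=\|\mathbf m+\rho\mathbf z\|^2$, the variate

$$
X=\frac{\rho^2(\|\mathbf z\|^2-N)+(\rho^2-1)N+2\rho\,\mathbf m\cdot\mathbf z}{\sqrt{2N}}
$$

therefore converges in distribution, jointly with $\eta$, to $W=\xi+\sqrt{2h}\,\eta$. Here $\xi$ is an independent standard normal variate, so $W$ has variance $\omega^2$. The standardized threshold now tends in probability to $x_0=\omega\Phi^{-1}(\vartheta)$.

Applying (4) with $\mathbf m/\rho$ and $r/\rho^2$ shows that, given $T$, a selected step $\rho\mathbf z$ has mean $-K\mathbf m$, where

$$
K=2\,\mathrm E_\eta\big[p_{\mathbf m/\rho}(T/\rho^2)\big]/B
$$

and $\mathrm E_\eta$ averages over $\eta$ with $T$ held fixed. Let $r=N+\|\mathbf m\|^2+x\sqrt{2N}$ with $x\to x_0$. For each $\eta$,

$$
\frac{r/\rho^2-N-\|\mathbf m/\rho\|^2}{\sqrt{2N}}\to x_0-\sqrt{2h}\,\eta .
$$

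By (5) and bounded convergence,

$$
\sqrt{2N}\,\mathrm E_\eta\big[p_{\mathbf m/\rho}(r/\rho^2)\big]\to\mathrm E\big[\phi(x_0-\sqrt{2h}\,\eta)\big]=\phi(x_0/\omega)/\omega .
$$

Hence $K/k\to1/\omega$ in probability, and $\mathrm E[K^2]=O(k^2)$ as before.

The rest of Sec. 2 uses only the sign symmetry and the bounds $\mathrm E\big|\|\mathbf z\|^2-N\big|=O(\sqrt N)$, $\mathrm E[z_A^2]=O(1)$ and $\mathrm E\|\mathbf z\|^4=O(N^2)$. All of these hold for $\rho\mathbf z$. Therefore

$$
\varphi^*=Nk\,\big(1/\omega-\gamma^2+o(1)\big). \tag{13}
$$

Exchangeability, uniform integrability and $\mathrm E[\eta\mid W]=\sqrt{2h}\,W/\omega^2$ give

$$
\frac\psi\tau=\frac1\vartheta\,\mathrm E\Big[\frac{\rho_1-1}{\tau}\,1_{F_1<T}\Big]
\to\frac1\vartheta\,\mathrm E[\eta\,1_{W<x_0}]=-\frac{c_\vartheta\sqrt{2h}}{\omega}.
$$

Thus $-N\psi=Nk\,(h/\omega+o(1))$. To leading order, the steady state lies at $\gamma^2=(1-h)/\omega$, while (13) vanishes at $\gamma^2=1/\omega$. This proves the following statement.

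**Proposition 2.** *For both sampling rules and fixed $N\tau^2\in(0,1)$, the steady-state mutation strength is, to leading order, $\sqrt{1-N\tau^2}$ times the second zero of the progress rate.*

This is the ratio found in [OB24a, Sec. 4]. The small-$\tau$ formulas used there amount to putting $\omega=1$, which places the zero at $\sigma^*_{\varphi_0}$. By (13), the zero is lower by the factor $(1+2N\tau^2)^{-1/4}$. This is consistent with the loss of progress for $\tau>0$ observed in their experiments.

## 5 Conclusion

For large populations, selection on the sphere pulls the search point towards the optimizer at the relative rate $k=c_\vartheta\sqrt{2/N}$. This follows from identity (4), which also leads to the second moment of the step and to the progress rate. Two inner products then reduce the CSA steady state to the single equation (12).

The one-generation results are limit theorems for the actual algorithm. The steady-state results concern the mean-value equations, as they do in [OB24a]. Convergence of the stochastic process to these values is not claimed. For $c_\sigma=1/\sqrt N$ and $D=\sqrt N$, for example, the model omits a term $\varphi^*/N$ of the same order as $c_\sigma$, and an analysis of the process itself would have to retain it.
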